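\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}

\theoremstyle{remark}
\newtheorem{example}{Example}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\bd}{\boldsymbol{\delta}}

\title{On the convergence of iterative scaling in general log-linear models: a proof by sign patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized iterative scaling converges under general log-linear models, with or without the overall effect. A short proof of this theorem is given. The classical increase of the likelihood makes the fitted sufficient statistics converge. Because the row space of the design matrix has only finitely many sign patterns, the distance between two distributions in the model is at most a constant times the distance between their sufficient statistics. The iterates are therefore a Cauchy sequence. The proof needs no subsequences, no limit properties of divergences and no uniqueness theorem. It also covers limits on the boundary and yields an error bound.
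\end{abstract}

\noindent KEYWORDS: contingency table, iterative scaling, maximum likelihood estimate, overall effect, sign pattern

\section{Introduction}

A general log-linear model restricts the cell probabilities or intensities $\bd$ of a contingency table by requiring that
\begin{equation}\label{model}
\log \bd = \A'\bs\beta
\end{equation}
for some $\bs\beta$, where $\A$ is a non-negative design matrix. The model has the overall effect if the vector of ones belongs to the row space of $\A$. Hierarchical models always have it, but the relational models of \citet{KRD} need not.

The maximum likelihood estimate (MLE) under (\ref{model}) can be computed by the Generalized Iterative Scaling (GIS) of \citet{DR}, who took all column sums of $\A$ equal to one. The main theorem of \citet[Theorem 3.1]{KK} states that GIS converges when the column sums are at most one, so that no overall effect is needed. The same relaxation appears in image reconstruction \citep{Byrne}, where GIS is called SMART, and for related updates in machine learning \citep{CSS,CC}.

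A proof of convergence has to show two things: that the sufficient statistics $\A\bd^{(n)}$ of the iterates converge, and that the iterates $\bd^{(n)}$ do. The first follows quickly from the inequality between the arithmetic and geometric means. The second is usually obtained by extracting a cluster point and identifying it as the limit, either through the properties of an information divergence \citep{Byrne,BL} or through a duality theorem \citep{DDL,CSS}. \citet{KK} prove the first statement, and pass to the second, and to the logarithm of the limit, without further argument.

In this paper, the whole second stage is replaced by the inequality
$$\|\bs u-\bs v\|_1\le C\,\|\A\bs u-\A\bs v\|_1 \qquad\text{for all $\bs u,\bs v$ in the model},$$
which uses only that the logarithm is strictly increasing. Its ingredients are known. Sign patterns give the uniqueness part of Birch's theorem \citep{MR,MFRCSD}. They also underlie the uniform bound on weighted pseudoinverses \citep{Stewart,OLeary}, of which the inequality is a variant. \citet{SV} prove a related stability bound for maximum entropy distributions, with a square-root modulus. The contribution here is a one-line derivation of the inequality and its use in proving the convergence of GIS, which we have not seen elsewhere. No novelty is claimed for the first stage.

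Section \ref{secBack} fixes the notation and the assumptions. Section \ref{secGIS} gives the proof, which relies on none of the cited results, and then applies the theorem to models for intensities and for probabilities.

\section{Background and notation}\label{secBack}

Let the table have $I$ cells, and let $\A=(a_{ji})$ be a real $J\times I$ matrix with rows $A_1,\dots,A_J$, such that
\begin{equation}\label{cols}
a_{ji}\ge 0,\qquad 0<\sum_{j=1}^J a_{ji}\le 1\quad\text{for every } i.
\end{equation}
\citet{KK} consider the special case of a non-negative integer matrix of full row rank, with no zero columns, divided by its largest column sum. Logarithms and inequalities of vectors are understood componentwise, and $\|\bs u\|_1=\sum_i|u_i|$. If the rows of $\D$ form a basis of $Ker(\A)$, the model for intensities is
$$\G(\A)=\{\bd>\bs 0:\ \log\bd=\A'\bs\beta\text{ for some }\bs\beta\in\mathbb{R}^J\}=\{\bd>\bs 0:\ \D\log\bd=\bs 0\}.$$
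The model for probabilities consists of those $\bs p\in\G(\A)$ for which $\bs 1'\bs p=1$.

Given observed counts $\bs y$, put $\bs q=\bs y$ under Poisson sampling and $\bs q=\bs y/\bs 1'\bs y$ under multinomial sampling. The MLE maximizes $\bs q'\log\bd-\bs 1'\bd$ over the respective model. More generally, $\bs q$ may be any vector with $\bs q\ge\bs 0$ and $\A\bs q>\bs 0$, and these two conditions are assumed throughout.

\citet{KK} work under the standing assumption that the MLE $\hat{\bd}$ exists. Only the following consequence will be used:
\begin{equation}\label{pos}
\A\bs w=\A\bs q\quad\text{for some }\bs w>\bs 0.
\end{equation}
To see that it follows, differentiate in $\bs\beta$ at the maximum. This gives $\A\bs q=\mu\A\hat{\bd}$, where $\mu=1$ for intensities and $\mu$ is a Lagrange multiplier for probabilities. Both $\A\bs q$ and $\A\hat{\bd}$ are positive, so $\mu>0$, and $\bs w=\mu\hat{\bd}$ satisfies (\ref{pos}).

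\section{Convergence of Generalized Iterative Scaling}\label{secGIS}

Fix $\gamma>0$ and write $\bs b=\gamma\A\bs q$. The algorithm GIS($\gamma$) starts from $\bd^{(0)}=\bs 1$ and computes
\begin{equation}\label{gis}
\delta_i^{(n+1)}=\delta_i^{(n)}\prod_{j=1}^J\left(\frac{b_j}{A_j\bd^{(n)}}\right)^{a_{ji}},\qquad i=1,\dots,I.
\end{equation}
No row of $\A$ is zero, so the iterates are well defined and positive. Each step adds a linear combination of the rows of $\A$ to $\log\bd^{(n)}$, and hence all iterates belong to $\G(\A)$.

\begin{theorem}\label{main}
The sequence $\bd^{(n)}$ converges to a vector $\bd^*_\gamma\ge\bs 0$, and
\begin{enumerate}
\item[(i)] $\A\bd^*_\gamma=\gamma\A\bs q$;
\item[(ii)] if (\ref{pos}) holds, in particular if the MLE exists, then $\bd^*_\gamma>\bs 0$ and $\D\log\bd^*_\gamma=\bs 0$.
\end{enumerate}
\end{theorem}

Two lemmas are needed. Take any $\bs z\ge\bs 0$ with $\A\bs z=\bs b$, for instance $\bs z=\gamma\bs q$, and let
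$$L(\bd)=\sum_{i=1}^I\,(z_i\log\delta_i-\delta_i),\qquad \bd>\bs 0,$$
be the Poisson log-likelihood. Each of its terms is bounded from above. The first lemma is the classical step. It goes back to \citet{DR} and corresponds to Lemmas 3.2 and 3.3 of \citet{KK}; a bound of the same square-root form appears in \citet{CSS}.

\begin{lemma}\label{ascent}
$L(\bd^{(n+1)})-L(\bd^{(n)})\ge\sum_{j}\Big(\sqrt{b_j}-\sqrt{A_j\bd^{(n)}}\Big)^2$ for every $n\ge 0$.
\end{lemma}

\begin{proof}
Put $m_j=A_j\bd^{(n)}$ and $r_j=b_j/m_j$. The arithmetic--geometric mean inequality for $r_1,\dots,r_J,1$, with weights $a_{1i},\dots,a_{Ji},1-\sum_j a_{ji}$, gives $\prod_j r_j^{a_{ji}}-1\le\sum_j a_{ji}(r_j-1)$. Hence
\begin{align*}
L(\bd^{(n+1)})-L(\bd^{(n)})&=\sum_j b_j\log r_j-\sum_i\delta^{(n)}_i\Big(\prod_j r_j^{a_{ji}}-1\Big)\\
&\ge\sum_j\,(b_j\log r_j-b_j+m_j)\ \ge\ \sum_j\big(\sqrt{b_j}-\sqrt{m_j}\big)^2,
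\end{align*}
where the last step uses $\log r=-2\log r^{-1/2}\ge 2-2r^{-1/2}$.
\end{proof}

The \emph{sign pattern} of a vector in $\mathbb{R}^I$ is the element of $\{-,0,+\}^I$ formed by the signs of its components.

\begin{lemma}\label{signs}
There is a constant $C$, depending only on $\A$, such that
$$\|\bs u-\bs v\|_1\le C\,\|\A\bs u-\A\bs v\|_1\qquad\text{for all }\bs u,\bs v\in\G(\A).$$
\end{lemma}

\begin{proof}
The vectors $\A'\bs\beta$ have finitely many sign patterns. For each pattern, fix one $\bs\beta$ that produces it, scaled so that all non-zero components of $\A'\bs\beta$ are at least $1$ in absolute value. Let $C$ be the largest $|\beta_j|$ occurring in these finitely many vectors.

The difference $\bs u-\bs v$ has the same sign pattern as $\log\bs u-\log\bs v$, which lies in the row space of $\A$. With the $\bs\beta$ fixed for this pattern,
\[
\|\bs u-\bs v\|_1\le(\A'\bs\beta)'(\bs u-\bs v)=\bs\beta'(\A\bs u-\A\bs v)\le C\,\|\A\bs u-\A\bs v\|_1.\qedhere
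\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(i) By Lemma \ref{ascent}, the sequence $L(\bd^{(n)})$ is non-decreasing. It is bounded from above, so its increments tend to zero, and the same lemma gives $\A\bd^{(n)}\to\bs b$. By Lemma \ref{signs}, $\bd^{(n)}$ is then a Cauchy sequence. Its limit satisfies $\A\bd^*_\gamma=\bs b$.

(ii) Take $\bs z=\gamma\bs w>\bs 0$ in the definition of $L$. If some $\delta_i^{(n)}$ tended to zero, the non-decreasing sequence $L(\bd^{(n)})$ would tend to $-\infty$. Thus $\bd^*_\gamma>\bs 0$, and one may pass to the limit in $\D\log\bd^{(n)}=\bs 0$.
\end{proof}

For comparison, the shortest complete proof previously known to us \citep[cf.][]{Byrne,BL} works with the divergence $\mathcal{D}(\bs z,\bd)=\sum_i\{z_i\log(z_i/\delta_i)-z_i+\delta_i\}$. After an analogue of Lemma \ref{ascent}, it takes four further steps. The iterates are shown to be bounded, and a cluster point $\bs x$ with $\A\bs x=\bs b$ is extracted. The divergence, extended to vectors with zero components, is shown to satisfy $\mathcal{D}(\bs x,\bd^{(n)})\to0$ along the subsequence. The one-step inequality is applied again, at $\bs z=\bs x$, to extend this to the whole sequence. Finally, convergence in divergence is converted to ordinary convergence. Lemma \ref{signs} replaces all four steps, and it does not refer to the algorithm.

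Condition (\ref{pos}) cannot be dropped from (ii), since a positive limit itself provides $\bs w=\bd^*_\gamma/\gamma$. When (\ref{pos}) fails, $\log\bd^*_\gamma$ is therefore undefined. By continuity, the limit still satisfies the cross-product form of (ii), namely $\prod_{d_i>0}\delta_i^{d_i}=\prod_{d_i<0}\delta_i^{-d_i}$ for each row $\bs d$ of $\D$.

Affine models are covered as well, because Lemma \ref{signs} uses only that $\log\bs u-\log\bs v$ is in the row space. The proof thus applies to any starting point $\bd^{(0)}>\bs 0$, with $\D\log\bd^*_\gamma=\D\log\bd^{(0)}$ in (ii).

\medskip

The consequences for estimation are drawn next. Under (\ref{pos}), parts (i) and (ii) and the inequality $\log t\le t-1$ give, for every $\bd\in\G(\A)$,
\begin{equation}\label{opt}
\gamma\bs q'(\log\bd-\log\bd^*_\gamma)=(\bd^*_\gamma)'(\log\bd-\log\bd^*_\gamma)\le\bs 1'\bd-\bs 1'\bd^*_\gamma,
\end{equation}
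with equality only if $\bd=\bd^*_\gamma$. For $\gamma=1$, this is Corollary 3.4 of \citet{KK}:

\begin{corollary}
Under Poisson sampling and (\ref{pos}), GIS(1) converges to the unique MLE of the intensities.
\end{corollary}

For probabilities, $\gamma$ must be adjusted until the total $S(\gamma)=\bs 1'\bd^*_\gamma$ equals one. Bisection will be used, as in \citet{KR}. Let $c$ be the smallest column sum of $\A$, and start from the interval $[c,1/c]$. At step $d=0,1,\dots$, run GIS($\gamma^{(d)}$) at the midpoint $\gamma^{(d)}$ of the current interval. Keep the right half if $S(\gamma^{(d)})<1$, and the left half otherwise.

\begin{theorem}\label{prob}
Under multinomial sampling and (\ref{pos}), the vectors $\bd^*_{\gamma^{(d)}}$ converge, as $d\to\infty$, to the unique MLE of the probabilities.
\end{theorem}

\begin{proof}
By Lemma \ref{signs}, $\|\bd^*_\gamma-\bd^*_\eta\|_1\le C|\gamma-\eta|\,\|\A\bs q\|_1$, so $\bd^*_\gamma$ is continuous in $\gamma$. Summing the equations in (i), and using (\ref{cols}) and $\bs 1'\bs q=1$, gives $c\gamma\le S(\gamma)\le\gamma/c$. Hence $S\le1$ at the left end of the initial interval and $S\ge1$ at its right end, and each halving preserves this. The intervals shrink to a point $\hat\gamma$, so $S(\hat\gamma)=1$ and $\bd^*_{\gamma^{(d)}}\to\bd^*_{\hat\gamma}$. By (\ref{opt}), $\bs q'\log\bs p<\bs q'\log\bd^*_{\hat\gamma}$ for every other probability vector $\bs p$ in the model.
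\end{proof}

Theorem \ref{prob} takes the place of Theorem 3.5 of \citet{KK}, whose adjustment step is different and cannot be used as printed. That step replaces $\gamma$ by $\gamma-S(\gamma)/T$, where $T=\gamma(\A\bs q)'(\A\,\mathrm{diag}(\bd^*_\gamma)\A')^{-1}\A\bs q$. By (i), $\gamma T$ is the squared length of an orthogonal projection of the vector $(\bd^*_\gamma)^{1/2}$. Thus $\gamma T\le S(\gamma)$, and the new value of $\gamma$ is not positive. Newton's step, with numerator $S(\gamma)-1$, was presumably intended, but it also needs a safeguard. For $\A=(1,1/M,1/M)$ and a fixed probability vector $\bs q>\bs 0$, one has $\bd^*_1\to(q_1,1,1)'$ and $T\to q_1$ as $M\to\infty$, so the first Newton iterate from $\gamma=1$ tends to $-1/q_1$.

Lemma \ref{signs} also bounds the error made by stopping the algorithm. Applying it to $\bd^{(n)}$ and $\bd^{(k)}$ and letting $k\to\infty$ gives, whether or not (\ref{pos}) holds,
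$$\|\bd^{(n)}-\bd^*_\gamma\|_1\le C\,\|\A\bd^{(n)}-\gamma\A\bs q\|_1.$$
The constant may be large in general, but for small designs it can be found by hand.

\begin{example}
The repeated vaccination model of \citet{KK} has $\A=\B/3$, where
$$\B=\begin{pmatrix}3&2&1&0\\0&1&1&1\end{pmatrix}.$$
The components of $\B'\bs\beta$ vanish on four lines, which divide the plane into eight open sectors, eight rays and the origin. Up to a change of sign, the sectors are represented by $(1,1)$, $(2,-1)$, $(2,-3)$, $(1,-3)$, and the rays by $(0,1)$, $(1,0)$, $(1,-1)$, $(1,-2)$. For these $\bs\beta$, the vectors $\B'\bs\beta$ have integer components, so no scaling is needed. Therefore, for all $\bs q$, $\gamma$ and $n$,
$$\|\bd^{(n)}-\bd^*_\gamma\|_1\le 3\,\|\B\bd^{(n)}-\gamma\B\bs q\|_1.$$
\end{example}

\section{Conclusion}

The convergence of GIS under a general log-linear model follows from two elementary inequalities. The first concerns the algorithm, and bounds the misfit of the sufficient statistics by the gain in log-likelihood. The second concerns the model alone, and bounds differences of cell parameters by differences of sufficient statistics. Neither requires the overall effect, integer entries, full rank or the existence of the MLE. The second can be reused for any fitting procedure whose iterates stay in the model: once their sufficient statistics converge, so do the iterates.

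\begin{thebibliography}{99}

\bibitem[Byrne(2005)]{Byrne}
Byrne, C. (2005). Choosing parameters in block-iterative or ordered subset reconstruction algorithms. \emph{IEEE Trans. Image Process.}, \emph{14}, 321--327.

\bibitem[Byrne \& Lee(2015)]{BL}
Byrne, C. L., \& Lee, J. S. (2015). \emph{Alternating minimization, proximal minimization and optimization transfer are equivalent}. arXiv:1512.03034.

\bibitem[Collins et~al.(2002)]{CSS}
Collins, M., Schapire, R. E., \& Singer, Y. (2002). Logistic regression, AdaBoost and Bregman distances. \emph{Machine Learning}, \emph{48}, 253--285.

\bibitem[Curran \& Clark(2003)]{CC}
Curran, J. R., \& Clark, S. (2003). Investigating GIS and smoothing for maximum entropy taggers. In \emph{10th Conference of the European Chapter of the Association for Computational Linguistics}. Budapest.

\bibitem[Darroch \& Ratcliff(1972)]{DR}
Darroch, J. N., \& Ratcliff, D. (1972). Generalized iterative scaling for log-linear models. \emph{Ann. Math. Statist.}, \emph{43}, 1470--1480.

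\bibitem[Della~Pietra et~al.(1997)]{DDL}
Della Pietra, S., Della Pietra, V., \& Lafferty, J. (1997). Inducing features of random fields. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, \emph{19}, 380--393.

\bibitem[Klimova \& Kuhn(2022)]{KK}
Klimova, A., \& Kuhn, M. (2022). \emph{On the maximum likelihood estimation in general log-linear models}. arXiv:2208.12024.

\bibitem[Klimova \& Rudas(2015)]{KR}
Klimova, A., \& Rudas, T. (2015). Iterative scaling in curved exponential families. \emph{Scand. J. Statist.}, \emph{42}, 832--847.

\bibitem[Klimova et~al.(2012)]{KRD}
Klimova, A., Rudas, T., \& Dobra, A. (2012). Relational models for contingency tables. \emph{J. Multivariate Anal.}, \emph{104}, 159--173.

\bibitem[M\"uller et~al.(2016)]{MFRCSD}
M\"uller, S., Feliu, E., Regensburger, G., Conradi, C., Shiu, A., \& Dickenstein, A. (2016). Sign conditions for injectivity of generalized polynomial maps with applications to chemical reaction networks and real algebraic geometry. \emph{Found. Comput. Math.}, \emph{16}, 69--97.

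\bibitem[M\"uller \& Regensburger(2012)]{MR}
M\"uller, S., \& Regensburger, G. (2012). Generalized mass action systems: Complex balancing equilibria and sign vectors of the stoichiometric and kinetic-order subspaces. \emph{SIAM J. Appl. Math.}, \emph{72}, 1926--1947.

\bibitem[O'Leary(1990)]{OLeary}
O'Leary, D. P. (1990). On bounds for scaled projections and pseudoinverses. \emph{Linear Algebra Appl.}, \emph{132}, 115--117.

\bibitem[Stewart(1989)]{Stewart}
Stewart, G. W. (1989). On scaled projections and pseudoinverses. \emph{Linear Algebra Appl.}, \emph{112}, 189--193.

\bibitem[Straszak \& Vishnoi(2017)]{SV}
Straszak, D., \& Vishnoi, N. K. (2017). \emph{Maximum entropy distributions: Bit complexity and stability}. arXiv:1711.02036.

\end{thebibliography}

\end{document}
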